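# Adaptation to Unknown Smoothness in Offline Bandits with Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic offline algorithms compete with every policy that the logged data cover, but their confidence bounds are calibrated to a known model class. We determine what remains possible when the Hölder exponent of the reward is unknown, for contextual bandits with finite or continuous actions. We prove that any algorithm with a polynomial rate on the roughest class benefits from extra smoothness only up to an explicit limit. We then give algorithms that attain the resulting exponent at all smoothness and coverage levels simultaneously. This yields a necessary and sufficient condition for minimax adaptation. The condition depends on whether the logging policy is known, although the non-adaptive minimax exponent does not. With finitely many actions and $d$-dimensional contexts, adaptation over $[\alpha,\bar\beta]$ is always possible when the logging policy is known. When it is unknown, adaptation is possible if and only if $1/\alpha-1/\bar\beta\le 2/d$.

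## 1 Introduction

In an offline contextual bandit problem, a learner receives $n$ contexts, actions and rewards collected by a logging policy, and must output a new policy without further experiments. Some actions appear rarely in the log. The standard goal is therefore to compete with each comparator policy $\pi$ at a rate governed by its own effective sample size $n/C^\pi$, where $C^\pi$ is a single-policy coverage coefficient. Pessimism achieves this by maximizing a lower confidence bound on the value (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021).

For nonparametric rewards, the width of such a bound depends on a smoothness exponent that is seldom known. Confidence intervals generally cannot adapt to this exponent (Low, 1997). This does not settle the question, because the learner is asked only for a good policy.

The closest work is Lee et al. (2022a). For general collections of linear models, they show that no algorithm can balance approximation error, statistical complexity and coverage all at once. Their worst-case result does not say what happens on a given scale of smoothness classes. Positive results for nested classes assume that all policies are covered (Lee et al., 2022b). To our knowledge, it has been open whether one algorithm can adapt to both smoothness and single-policy coverage, and what the best rate is when it cannot.

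We answer both questions. Let contexts have dimension $d$, and let an action consist of one of $K$ arms and a dose of dimension $k$. The reward has unknown smoothness $\beta\in[\alpha,\bar\beta]$. Define

$$
\theta_{\rm fit}(\beta)=\frac{\beta}{2\beta+d+k},\qquad
\theta_{\rm cert}(\beta)=\frac1{s+k/b(\beta)},\qquad
\theta^\star=\min\{\theta_{\rm fit},\theta_{\rm cert}\},\tag{1}
$$

where

$$
b(\beta)=\max\{\alpha,\min\{\beta,1\}\},\qquad
s=\begin{cases}2&\text{if the logging policy is known},\\ \max\{2,d/\alpha\}&\text{if it is unknown}.\end{cases}
$$

The exponent $\theta_{\rm fit}$ describes how fast a good policy can be found. The exponent $\theta_{\rm cert}$ describes how fast its value can be certified assuming only smoothness $\alpha$. Our contributions are the following.

1. We prove that an algorithm with any polynomial rate at smoothness $\alpha$ cannot guarantee $(C^\pi/n)^\theta$ at smoothness $\beta$ for any $\theta>\theta^\star(\beta)$.
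2. We give algorithms with suboptimality $O((C^\pi/n)^{\theta^\star(\beta)}\log^2n)$ for all $\beta$ and $\pi$. They place no condition on the context distribution and need no smoothness of the logging policy.
3. We obtain the exact ranges of minimax adaptation, shown in Table 1, and an impossibility result for Matérn kernels.

**Table 1: Necessary and Sufficient Conditions for Minimax Adaptation over $[\alpha,\bar\beta]$**

| Problem | Logging policy known | Logging policy unknown |
|---|---|---|
| Finite actions ($k=0$) | always | $1/\alpha-1/\bar\beta\le 2/d$ |
| No contexts ($d=0$) | $\bar\beta\le\max\{\alpha,1\}$ | $\bar\beta\le\max\{\alpha,1\}$ |
| $d,k\ge1$ | $\bar\beta\le(1+d/k)\max\{\alpha,1\}$ | $(d+k)/\bar\beta\ge k/b(\bar\beta)+(d/\alpha-2)_+$ |

For example, take two actions, $d=10$, $\alpha=1$ and $\beta=5$. The best exponent is $1/4$ if the logging policy is known and $1/10$ if it is not.

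**Relationship with Safe Policy Improvement.** On rough instances, our lower bound asks only that the learner do nearly as well as one fixed arm that is logged a constant fraction of the time. It therefore also limits methods whose only promise under misspecification is to match a well-sampled incumbent.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 give the lower and upper bounds. Section 6 treats kernels, and Section 7 discusses limitations. The longer proofs are in the appendices.

## 2 Related Work

**Offline Policy Learning.** With known logging probabilities, pessimistic importance weighting removes the need for uniform overlap (Jin et al., 2022; Wang et al., 2024). Kallus and Zhou (2018) use kernels to handle continuous actions, and Haußmann et al. (2026) study smoothed coverage for fitted Q-iteration. Su et al. (2020) select a bandwidth adaptively when evaluating one given policy. Our algorithms propose policies on one part of the data and test them on another, as in Thomas et al. (2015).

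**Adaptivity in Online Bandits.** Unknown smoothness has a polynomial cost in cumulative regret. This was shown for Hölder classes by Locatelli and Carpentier (2018) and Hadiji (2019), for kernel classes by Liu and Singh (2023), and for some contextual problems by Gur et al. (2022). Their proofs add a rough, compactly supported bump to a smooth reference function, and we use the same template. Online, the bump stays hidden because exploration is costly. Here the logging policy hides it.

**Inference on Policy Values.** Our confidence bounds are the bias-aware linear bounds of Donoho (1994), developed for treatment effects by Armstrong and Kolesár (2021). Matching estimators can have bias of order $n^{-1/d}$ (Abadie and Imbens, 2006), and known assignment probabilities can remove such a curse of dimensionality (Robins and Ritov, 1997). Our lower bound for unknown logging policies uses moment matching from support-size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019).

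## 3 Problem Setting

**Problem Formulation.** Fix integers $K\ge2$ and $d,k\ge0$ with $D=d+k\ge1$. Contexts lie in $[0,1]^d$. An action $a=(j,u)$ lies in $\mathcal A=[K]\times[0,1]^k$, with arm $j$ and dose $u$. A zero-dimensional cube is a point.

The learner observes $n$ i.i.d. rounds $(z_i,y_i)$, where $z_i=(x_i,a_i)$. The context $x_i$ has an arbitrary unknown law $P$, and $a_i$ has conditional density $\mu(j,u\mid x_i)$. The reward $y_i\in[-1,1]$ has conditional mean $f(z_i)$. The learner outputs a possibly randomized policy $\hat\pi$. The value of a policy is $V(\pi)=\mathbb E f(x,a)$, where $x\sim P$ and $a\sim\pi(\cdot\mid x)$.

**Coverage.** Write $\pi(j\mid x)$ for the probability that $\pi$ uses arm $j$. The coefficient $C^\pi$ is the smallest $C$ such that

$$
\pi(j\mid x)\le C\mu(j,u\mid x)\quad\text{for all }x,j,u.
$$

For $k=0$ this is the usual single-policy concentrability coefficient. Coverage of only part of a dose range can be expressed by splitting the range into subcubes and treating them as arms.

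**Smoothness.** Let $q=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the smallest $L$ such that, on each arm, all partial derivatives in $(x,u)$ of order at most $q$ are bounded by $L$, and those of order $q$ are $(\beta-q)$-Hölder with constant $L$. Distances are in the supremum norm. The risk of an algorithm is

$$
R_n(\beta,C)=\sup\ \mathbb E\,[V(\pi)-V(\hat\pi)],
$$

where the supremum is over instances with $\|f\|_\beta\le1$ and comparators with $C^\pi\le C$.

**Definition 1.** An algorithm *has exponent $\theta$ at $\beta$* if, for every $\eta>0$,

$$
\sup_{1\le C\le n}(n/C)^{\theta}R_n(\beta,C)=O(n^\eta).
$$

It is *minimax adaptive* if it has exponent $\theta_{\rm fit}(\beta)$ at every $\beta\in[\alpha,\bar\beta]$.

The learner knows $0<\alpha\le\bar\beta<\infty$. The symbol $\lesssim$ hides constants depending only on $d,k,K,\alpha,\bar\beta$. We write $N=n/C$ for an effective sample size.

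## 4 Main Result: Adaptivity Lower Bound

The next theorem compares a smooth problem with a poorly covered comparator against a rough problem with a well-covered one.

**Theorem 2.** *Let $\beta\ge\alpha$ and $\theta>\theta_{\rm cert}(\beta)$, with $s$ chosen in (1) according to whether $\mu$ is known. There is a constant $N_0$ such that every algorithm satisfies*

$$
\max\{R_n(\beta,n/N),\ R_n(\alpha,2K)\}\ \ge\ \tfrac18N^{-\theta}
\qquad\text{whenever }N_0\le N\le n/N_0 .
$$

*This holds even if $P$ is known to be uniform.*

The right side does not improve with $n$, although the comparator in the second risk has effective sample size of order $n$.

### 4.1 Proof Sketch

In the smooth instance, a rarely logged set of actions is slightly better than a well-logged arm. An algorithm with small risk must choose that set. We make this choice harmful in two ways.

The first subtracts a bump over the near-optimal doses. Too few rewards are observed there to detect it, which gives $s=2$.

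The second applies when $\mu$ is unknown. We remove all logging of these actions on a constant fraction of small context cells, and lower the reward only on those cells. No observed reward is affected. Moment matching makes the cells with no coverage indistinguishable from cells that happen to contain no sample of these actions. This gives $s=d/\alpha$. The full proof is in Appendix B.1.

### 4.2 Impossibility Result for Adaptive Rates

We also need the usual non-adaptive bound, proved for completeness in Appendix B.2.

**Proposition 3.** *Every algorithm satisfies $R_n(\beta,K)\gtrsim n^{-\theta_{\rm fit}(\beta)}$, even if it knows $\beta$, $P$ and $\mu$.*

**Corollary 4.** *If an algorithm has a positive exponent at $\alpha$, then it has no exponent larger than $\theta^\star(\beta)$ at any $\beta\ge\alpha$.*

*Proof.* Proposition 3 excludes exponents above $\theta_{\rm fit}(\beta)$. Suppose the algorithm has exponents $\theta_1>0$ at $\alpha$ and $\theta_2>\theta_{\rm cert}(\beta)$ at $\beta$. Choose $\theta\in(\theta_{\rm cert}(\beta),\theta_2)$ and $N=n^\tau$ with $0<\tau<\min\{1,\theta_1/\theta\}$. Both risks in Theorem 2 are then at most $o(N^{-\theta})$, a contradiction. ∎

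Thus, beating $\theta^\star$ on a smoother class forfeits every polynomial rate on the roughest class.

## 5 Upper Bounds of Adaptive Algorithms

Let $n\ge6$, $m=\lfloor n/3\rfloor$ and $\lambda=\log n$. Take three disjoint parts $S_1,S_2,S_3$ of the log, each of size $m$. Define the smoothness grid

$$
\mathcal G=\{\alpha+i/\lambda:i=0,1,\dots\}\cap[\alpha,\bar\beta].
$$

Let $\mathcal A_n$ be the set of actions whose dose coordinates are multiples of $1/\lceil n^{1/(\alpha\wedge1)}\rceil$. Ties below are broken by a fixed measurable rule.

### 5.1 Overview: Non-adaptive Confidence Bounds

For a finite signed measure $\sigma$ on context-action pairs, set

$$
\|\sigma\|_{*\gamma}=\sup\Big\{\Big|\int g\,d\sigma\Big|:\|g\|_\gamma\le D\Big\}.
$$

For a probability measure $\sigma$ and a sample $S=(z_i,y_i)_{i\le m}$, define a width and a lower confidence bound by

$$
\Gamma_\gamma(\sigma;S)=\min_{w\in\mathbb R^m}\Big\{\Big\|\sigma-\sum_iw_i\delta_{z_i}\Big\|_{*\gamma}+\lambda\|w\|_2\Big\},
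\qquad
L_\gamma(\sigma;S)=\sum_iw_iy_i-\Gamma_\gamma(\sigma;S),
$$

where the second formula uses the minimizing $w$. The width and the weights do not depend on the rewards.

**Lemma 5.** *Suppose $\|f\|_\gamma\le D$, and $\sigma$ is conditionally independent of the rewards in $S$ given $(z_i)_{i\le m}$. With probability at least $1-2e^{-\lambda^2/2}$,*

$$
\int f\,d\sigma-2\Gamma_\gamma(\sigma;S)\ \le\ L_\gamma(\sigma;S)\ \le\ \int f\,d\sigma.\tag{2}
$$

*Proof.* Condition on $\sigma$ and the $z_i$. By Hoeffding's inequality, $|\sum_iw_i(y_i-f(z_i))|\le\lambda\|w\|_2$ with the stated probability. The dual norm bounds the bias. ∎

### 5.2 Adaptive Algorithm for an Unknown Logging Policy

Each smoothness hypothesis proposes a policy, and all proposals are tested assuming only smoothness $\alpha$. A good proposal might be impossible to certify. We therefore charge each proposal in advance for the width of its test. This preserves the validity of the test, because the width does not use the test rewards.

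**Algorithm 1.** Given a new context $x$, the policy $\hat\pi$ acts as follows.

1. Insert $x$ at a uniformly random position $J$ among $m-1$ contexts of $S_3$, obtaining $x'_1,\dots,x'_m$. Let $\Sigma$ be the set of measures $\frac1m\sum_l\delta_{x'_l}\otimes p_l$, where each $p_l$ is a distribution on $\mathcal A_n$.
2. For each $\gamma\in\mathcal G$, put $\underline f_\gamma(z)=L_\gamma(\delta_z;S_1)$. Choose $(p_l)_{l\le m}$ so that the resulting measure satisfies
$$
\sigma_\gamma\in\arg\max_{\sigma\in\Sigma}\Big\{\int\underline f_\gamma\,d\sigma-2\Gamma_\alpha(\sigma;S_2)\Big\}.
$$
3. Choose $\hat\gamma$ to maximize $L_\alpha(\sigma_\gamma;S_2)$. Draw the action from the distribution $p_J$ of that proposal.

**Theorem 6.** *With $s=\max\{2,d/\alpha\}$, Algorithm 1 satisfies*

$$
R_n(\beta,C)\lesssim(C/n)^{\theta^\star(\beta)}\log^2n\qquad\text{for all }\beta\in[\alpha,\bar\beta],\ C\in[1,n].
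$$

The proof is in Appendix B.3. Its main step, Lemma 10, shows that every covered comparator has a nearby policy with a narrow test.

### 5.3 Adaptive Algorithm for a Known Logging Policy

Let $\kappa_\gamma(u,v)$ be the kernel of the orthogonal projection of $L^2([0,1]^k)$ onto polynomials of degree at most $\lceil\gamma\rceil-1$. It is bounded, and it equals one when $\gamma\le1$. Extend it by zero for $v\notin[0,1]^k$.

**Algorithm 2.** For each $\gamma\in\mathcal G$ and $C\in\{n,n/2,n/4,\dots\}\cap[1,n]$, set $t=(C/n)^{1/(2b(\gamma)+k)}$ and do the following.

1. Let $\pi_{\gamma,C}(\cdot\mid x)$ maximize $\sum_ap(a)\underline f_\gamma(x,a)$ over distributions $p$ on $\mathcal A_n$ that give each arm $j$ mass at most $C\operatorname{ess\,inf}_u\mu(j,u\mid x)$. Discard the pair $(\gamma,C)$ if this is infeasible for some $x$.
2. If $\alpha>1$, propose $\tilde\pi_{\gamma,C}=\pi_{\gamma,C}$. Otherwise, $\tilde\pi_{\gamma,C}$ draws $(j,u)$ from $\pi_{\gamma,C}$ and plays $(j,(1-t)u+tv)$, with $v$ uniform on $[0,1]^k$.
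3. Score the proposal by $\frac1m\sum_{i\in S_2}\omega(z_i)y_i-c_0\lambda^2t^{b(\gamma)}$, where $c_0$ is a sufficiently large constant, $0/0=0$, and
$$
\omega(x,j,u')=\frac{1}{t^k\mu(j,u'\mid x)}\sum_u\pi_{\gamma,C}(j,u\mid x)\,\kappa_\alpha\Big(u,\frac{u'-(1-t)u}{t}\Big).
$$

Output the proposal with the highest score, or any policy if all pairs were discarded.

**Theorem 7.** *Algorithm 2 satisfies the bound of Theorem 6 with $s=2$.*

The proof is in Appendix B.4. Combining the upper and lower bounds gives the full characterization.

**Corollary 8.** *In either setting, $\theta^\star$ is the pointwise largest exponent function among algorithms with a positive exponent at $\alpha$. Minimax adaptation is possible if and only if*

$$
2+\frac{d+k}{\bar\beta}\ \ge\ s+\frac{k}{b(\bar\beta)}.
$$

*Proof.* The first claim follows from Corollary 4 and Theorems 6 and 7. Hence adaptation is possible exactly when $D/\beta-k/b(\beta)\ge s-2$ throughout $[\alpha,\bar\beta]$. The left side is nonincreasing in $\beta$. ∎

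## 6 Connection with Adaptivity to Kernel Regularity

For online bandits on an interval, an algorithm can be minimax optimal for a smoother Matérn kernel and still have polynomially decaying average regret for a rougher one (Liu and Singh, 2023). That compromise is unavailable offline. Like them, we transfer a bump construction through the equivalence of kernel and Sobolev norms.

Let $d=0$. Let $\mathcal F_\nu$ contain the rewards whose restriction to each arm lies in the unit ball of the Matérn-$\nu$ reproducing kernel Hilbert space (RKHS) on $[0,1]^k$. Define exponents on $\mathcal F_\nu$ as in Definition 1.

**Corollary 9.** *Let $1\le\nu<\nu'$. An algorithm with a positive exponent on $\mathcal F_\nu$ has no exponent larger than $\nu/(2\nu+k)$ on $\mathcal F_{\nu'}$, even if $\mu$ is known.*

The proof is in Appendix B.5.

## 7 Discussion

Our bounds identify the exponents but leave subpolynomial factors open, and we make no claim about running time. Two features of the lower bound suggest further questions. First, the construction for unknown $\mu$ uses a comparator that is well covered but not optimal. Competing only with an optimal policy is a weaker goal and may allow more adaptation. Second, the best dose in the smooth instance is at a corner of its range. Assuming interior optima may change $b(\beta)$ when $\alpha<2$. Extending the upper bounds to offline reinforcement learning also remains open.

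## A AUXILIARY

### A.1 Facts About Hölder Norms

The following are consequences of the mean value theorem and Taylor's theorem.

- **(H1)** If $\gamma\le\beta$, then $\|g\|_\gamma\le D\|g\|_\beta$. In particular, $g$ is $(\beta\wedge1)$-Hölder on each arm with constant $D\|g\|_\beta$.
- **(H2)** On a box of diameter $r$ within one arm, $g$ differs by $\lesssim\|g\|_\gamma r^\gamma$ from a polynomial of degree at most $\lceil\gamma\rceil-1$.
- **(H3)** Suppose $r\le1$ and every partial derivative of $g$ of order $i\le\lceil\gamma\rceil$ is bounded by $Ar^{-i}$. Then $\|g\|_\gamma\le2DAr^{-\gamma}$.

For $t\in(0,1]$, the cube $B(u)=(1-t)u+t[0,1]^k$ contains $u$ and lies in $[0,1]^k$. Since $\kappa_\gamma$ reproduces polynomials, (H2) gives

$$
\Big|\int\kappa_\gamma(u,v)\,g(x,j,(1-t)u+tv)\,dv-g(x,j,u)\Big|\lesssim\|g\|_\gamma t^\gamma.\tag{3}
$$

### A.2 Widths Under Single-Policy Coverage

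**Lemma 10.** *Let $C^\pi\le C\le n$ and $N=n/C$. Let $S$ consist of $m$ logged rounds. Let $z'_l=(x'_l,a'_l)$, $l\le m$, be i.i.d. from $P\otimes\pi$ and independent of $S$.*

*(a) For $\gamma\in[\alpha,\bar\beta]$, we have $\mathbb E\,\Gamma_\gamma(\delta_{z'_1};S)\lesssim\lambda N^{-\theta_{\rm fit}(\gamma)}$.*

*(b) Let $t\in(0,1]$ satisfy $Nt^k\ge1$, and let $s=\max\{2,d/\alpha\}$. There are random finitely supported distributions $p_l$ on $\mathcal A$ such that $\sigma^\circ=\frac1m\sum_l\delta_{x'_l}\otimes p_l$ satisfies*

$$
\mathbb E\,\Gamma_\alpha(\sigma^\circ;S)\lesssim\lambda^2\big(t^\alpha\mathbf 1\{\alpha>1\}+(Nt^k)^{-1/s}\big).
$$

*If $\alpha>1$, then $p_l=\delta_{a'_l}$. If $\alpha\le1$, every atom of $p_l$ has the same arm as $a'_l$ and lies within distance $t$ of it.*

*Proof.* Since $\Gamma$ is a minimum, it suffices to exhibit weights. These may depend on $\pi$ and on auxiliary randomness. Write $\bar M=Nt^k$.

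**Step 1: An exchangeable subsample.** Let $\Pi$ be the law of $(x,j,v)$, where $x\sim P$, $j\sim\pi(\cdot\mid x)$, and $v$ is an independent uniform dose. By coverage, the law of a logged point is at least $\Pi/C$. We can therefore mark logged points independently, each with overall probability $1/C$, so that marked points have law $\Pi$.

Let $z=(x,j,u)\sim P\otimes\pi$ be independent of the marked sample. Let $\mathcal I$ index the marked points with $u_i\in B(u)$. Set $M=|\mathcal I|$ and $v_i=(u_i-(1-t)u)/t$.

Given $z$, we have $M\sim\mathrm{Bin}(m,t^k/C)$, and the points $(x_i,j_i,v_i)$, $i\in\mathcal I$, are i.i.d. from $\Pi$. This conditional law does not depend on $z$. Add the point $(x_0,j_0,v_0)=(x,j,v_0)$, with $v_0$ independent and uniform. Given $M$, all $M+1$ points are then i.i.d. from $\Pi$. Moreover,

$$
\mathbb E\frac1{M+1}\le\frac{C}{(m+1)t^k}\le\frac3{\bar M}.
$$

**Step 2: Weights at one scale.** For dyadic $h\le1$, let $Q_h(x)$ be the dyadic cube of side $h$ containing $x$. Group the $M+1$ points by their cube and arm, and let $\mathcal I_h$ be the group containing index $0$. Let $H$ be the orthogonal projector of $\mathbb R^{\mathcal I_h}$ onto the evaluations of polynomials in $(x,v)$ of degree at most $\lceil\gamma\rceil-1$. Put $\ell_h=H_{00}$.

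We use the exchangeability of leverage scores, as in Forster and Warmuth (2002). The projector of each group has trace bounded by a constant. There are at most $Kh^{-d}$ groups, their sizes sum to $M+1$, and the $P$-masses of their cubes sum to at most $K$. Averaging over which point has index $0$ gives

$$
\mathbb E\,\ell_h\lesssim\frac1{\bar Mh^d},\qquad
\mathbb E\,[|\mathcal I_h|\ell_h]\lesssim1,\qquad
\mathbb E\,[P(Q_h(x))\ell_h]\lesssim\frac1{\bar M}.\tag{4}
$$

If $\ell_h\le1/2$, set $w^h_i=H_{0i}/(1-\ell_h)$ for $i\in\mathcal I_h\setminus\{0\}$, with all other entries zero. If $\ell_h>1/2$, set $w^h=0$. From $H^2=H$, Cauchy–Schwarz and (4),

$$
\|w^h\|_2^2\le2\ell_h,\qquad\mathbb E\|w^h\|_1^2\lesssim1.\tag{5}
$$

Let $z^\circ=(x,j,(1-t)u+tv_0)$. When $\ell_h\le1/2$, the weights reproduce the value at $z^\circ$ of every polynomial of the stated degree. By (H2), on this event,

$$
\Big\|\delta_{z^\circ}-\sum_iw^h_i\delta_{z_i}\Big\|_{*\gamma}\lesssim(h^\gamma+t^\gamma)(1+\|w^h\|_1).\tag{6}
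$$

On the complementary event, the left side is at most $D$.

**Step 3: Proof of (a).** Take $t=h$ dyadic and within a factor of two of $N^{-1/(2\gamma+D)}$. Use the weights $\mathbb E_{v_0}[\kappa_\gamma(u,v_0)w^h]$. By (3)–(6), Jensen's inequality and Markov's inequality,

$$
\mathbb E\,\Gamma_\gamma(\delta_z;S)\lesssim h^\gamma+\mathbb P(\ell_h>\tfrac12)+\lambda\sqrt{\mathbb E\ell_h}
\lesssim h^\gamma+\frac1{Nh^D}+\frac{\lambda}{\sqrt{Nh^D}}\lesssim\lambda N^{-\theta_{\rm fit}(\gamma)}.
$$

**Step 4: The bias in (b).** Set $\gamma=\alpha$, and consider the $O(\lambda)$ scales $h=2^{-i}$ with $0\le i\le\lceil\alpha^{-1}\log_2n\rceil$. Let $h^*$ be the smallest of them with $\ell_h\le1/2$, and put $w^\circ=w^{h^*}$. If there is no such scale, put $w^\circ=0$. By (4), the latter event has probability $\lesssim1/\bar M$.

Except at the finest scale, $h^*=h$ implies $\ell_{h/2}>1/2$. Since $s\ge2$ and $s\ge d/\alpha$,

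$$
h^\alpha\sqrt{\mathbb P(h^*=h)}\lesssim h^\alpha\min\{1,(\bar Mh^d)^{-1/2}\}\le h^{\alpha-d/s}\bar M^{-1/s}\le\bar M^{-1/s}.\tag{7}
$$

At the finest scale the same final bound holds, because $h^\alpha\le1/n$.

Define $w(z)=\mathbb E_{v_0}[\kappa_\alpha(u,v_0)w^\circ]$. Apply (3) and (6), then Cauchy–Schwarz with (5) and (7), and sum over scales. This yields

$$
\mathbb E\Big\|\delta_z-\sum_iw_i(z)\delta_{z_i}\Big\|_{*\alpha}\lesssim\lambda(t^\alpha+\bar M^{-1/s}).
$$

For $\alpha>1$, we take $p(z)=\delta_{(j,u)}$ and use this bound.

For $\alpha\le1$ the polynomials are constants. Thus $w(z)$ is either zero or uniform on the logged points of $\mathcal I_{h^*}$, which does not depend on $v_0$. In the first case take $p(z)=\delta_{(j,u)}$. In the second, replay the matched logged actions by taking $p(z)=\sum_iw_i(z)\delta_{a_i}$. These actions lie in $\{j\}\times B(u)$. Only the contexts now differ, so

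$$
\Big\|\delta_x\otimes p(z)-\sum_iw_i(z)\delta_{z_i}\Big\|_{*\alpha}\le D(h^*)^\alpha.
$$

By (7), the expected bias over both cases is $\lesssim\lambda\bar M^{-1/s}$.

**Step 5: The noise in (b).** Set $p_l=p(z'_l)$ and $W=\frac1m\sum_lw(z'_l)$. By the triangle inequality, Step 4 bounds the expected bias of $W$ for $\sigma^\circ$.

Give each $z'_l$ its own independent $v_0$. Let $X^h_l$ be the corresponding vector $\kappa_\alpha(u,v_0)\mathbf 1\{h^*=h\}w^h$. The vectors $X_1^h$ and $X^h_2$ have disjoint supports unless $Q_h(x'_1)=Q_h(x'_2)$. Also, $x'_2$ is independent of $(x'_1,X^h_1)$. Using $2|\langle X,Y\rangle|\le\|X\|_2^2+\|Y\|_2^2$, symmetry, (4) and (5), we get

$$
\mathbb E\Big\|\frac1m\sum_lX_l^h\Big\|_2^2\lesssim\frac1m+\mathbb E\,[P(Q_h(x))\ell_h]\lesssim\frac1{\bar M}.
$$

Jensen's inequality and a sum over scales give $\lambda\,\mathbb E\|W\|_2\lesssim\lambda^2\bar M^{-1/2}\le\lambda^2\bar M^{-1/s}$. ∎

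## B PROOFS OF RESULTS

We fix two smooth cutoffs with values in $[0,1]$. The function $\chi$ on $\mathbb R^k$ equals one on $[0,1/2]^k$ and is supported in $(-1,1)^k$. The function $\zeta$ is supported in $(0,1)^d$ and equals one on a set of volume at least $3/4$. In dimension zero, each is the constant one. We write $\zeta_Q$ for $\zeta$ rescaled to a cube $Q$.

All lower bounds use uniform contexts and rewards in $\{-1,1\}$. For means $a,a'\in[-1/2,1/2]$, the KL divergence between two such rewards is at most $2(a-a')^2$.

### B.1 Proof of Theorem 2

**Common Construction.** Write $b=b(\beta)$, choose $\theta'\in(\theta_{\rm cert}(\beta),\theta)$, and set

$$
r=N^{-\theta'},\qquad\epsilon=N^{-\theta},\qquad\Delta=\sqrt{r\epsilon},\qquad t=r^{1/b}.
$$

As $N\to\infty$,

$$
\epsilon/\Delta\to0,\qquad\Delta/r\to0,\qquad Nr^{s+k/b}=N^{-c_1}\ \text{ for some }c_1>0.\tag{8}
$$

All limits below are uniform in $n$, and we take $N_0$ large enough for the resulting inequalities.

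Let $U=\{1\}\times[0,t]^k$, $U_0=\{1\}\times[0,t/2]^k$ and $\phi=t^kN/n$. A logging policy is specified by an intensity $\tau(x)\in\{0,\dots,\Lambda\}$, where $\Lambda\ge1$ is a constant. With probability $\tau(x)\phi$ it plays uniformly on $U$, and otherwise it plays uniformly on $\mathcal A\setminus U$.

For $N_0\ge2\max\{\Lambda,K\}$, its density is $\tau(x)N/n$ on $U$ and at least $1/(2K)$ elsewhere. Hence always playing arm 2 has coverage coefficient at most $2K$. If $\tau\ge1$ everywhere, always playing $(1,0)$ has coverage coefficient at most $n/N$.

Every reward function below vanishes on arms $2,\dots,K$. On arm 1, the smooth reference function is

$$
f_0(x,1,u)=\epsilon-\frac1{4Dk}\sum_{i=1}^ku_i^{\beta\wedge1},
$$

with the second term omitted when $k=0$. For large $N$ we have $\|f_0\|_\beta\le1/(2D)$, so $\|f_0\|_\alpha\le1/2$ by (H1). Since $b\ge\beta\wedge1$, we have $t^{\beta\wedge1}\ge r\gg\epsilon$. Consequently,

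$$
f_0(x,a)\le\epsilon\,\mathbf 1\{a\in U_0\}.
$$

Assume $R_n(\beta,n/N)\le\epsilon/8$, since otherwise we are done. Let $\hat a$ be the action of $\hat\pi$ at a fresh context $x$. The comparator $(1,0)$ has value $\epsilon$. Therefore, under $f_0$ and any intensity $\tau\ge1$,

$$
\mathbb P(\hat a\in U_0)\ge7/8.\tag{9}
$$

It remains to find an instance with $\|f\|_\alpha\le1$ and $\mathbb EV(\hat\pi)\le-\epsilon$. Comparison with arm 2 then gives $R_n(\alpha,2K)\ge\epsilon$.

**Case $s=2$.** Take $\tau\equiv1$ and reveal $\mu$ to the learner. On arm 1, let $f_1=f_0-\Delta\chi(u/t)$. Since $t^\alpha\ge r$, (H3) and (8) give $\|f_1\|_\alpha\le1$.

The functions $f_0$ and $f_1$ differ only on $U$. The KL divergence between the two laws of the log is therefore at most

$$
2n\phi\Delta^2\le2Nr^{2+k/b}\to0.
$$

By Pinsker's inequality and (9), $\hat a\in U_0$ with probability at least $1/2$ under $f_1$. Thus $\mathbb EV(\hat\pi)\le\epsilon-\Delta/2\le-\epsilon$.

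**Case $s=d/\alpha>2$: Function Construction.** Here $\mu$ is unknown. Partition the contexts into cubes of side $h=1/\lfloor r^{-1/\alpha}\rfloor$, so that $r^{1/\alpha}\le h\le2r^{1/\alpha}$. Let the intensity take the value $\tau_Q$ on the cube $Q$. On arm 1, define

$$
f_\tau=f_0-\Delta\,\chi(u/t)\sum_{Q:\tau_Q=0}\zeta_Q(x).
$$

Since $\min\{h,t\}^\alpha\ge r$, (H3) gives $\|f_\tau\|_\alpha\le1$ for every $\tau$.

Almost surely, no logged point falls where $f_\tau\ne f_0$. The log can therefore be generated, without knowing $\tau$, from its contexts and the indicators $\mathbf 1\{a_i\in U\}$.

Fix an integer $\Lambda$ with $c_1\Lambda>\theta'd/\alpha$. Let $G_{\rm odd}$ and $G_{\rm even}$ be the law $\mathrm{Bin}(\Lambda,1/2)$ conditioned on each parity. Their moments of order $l<\Lambda$ agree, because $\sum_i(-1)^i\binom\Lambda i i^l=0$. The law $G_{\rm odd}$ is supported on positive integers, while $G_{\rm even}$ gives mass $2^{1-\Lambda}$ to zero.

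Let $Q(x)$ be the cube containing the fresh context. We compare two joint laws of the log and $x$:

- Under $\mathbb P_0$, the $\tau_Q$ are i.i.d. from $G_{\rm odd}$.
- Under $\mathbb P_1$, they are i.i.d. from $G_{\rm even}$, conditioned on $\tau_{Q(x)}=0$.

**Bounding the Total Variation.** All contexts have the same law under $\mathbb P_0$ and $\mathbb P_1$, so condition on them. Let $n_Q$ be the number of logged contexts in $Q$, and let $T_Q$ count those whose action is in $U$. The indicators are independent across cubes. Within a cube they are uniformly arranged given $T_Q$. It thus suffices to sum the distances between the two laws of each $T_Q$.

Expanding the binomial probabilities gives

$$
\mathbb P(T_Q=i)=\sum_{l\ge i}(-1)^{l-i}\binom li\binom{n_Q}l\phi^l\,\mathbb E\tau_Q^l.
$$

For $Q\ne Q(x)$, the terms with $l<\Lambda$ agree under the two laws. The distance for this cube is therefore at most $\sum_{l\ge\Lambda}\binom{n_Q}l(2\Lambda\phi)^l$. For $Q=Q(x)$, it is at most $n_Q\Lambda\phi$.

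Put $\bar n=n\phi h^d$. By (8), $\bar n\le2^dN^{-c_1}$. Averaging over contexts with $\mathbb E\binom{n_Q}l\le(nh^d)^l/l!$, we obtain for large $N$

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\Lambda\bar n+e\,h^{-d}(2\Lambda\bar n)^\Lambda\to0.
$$

The limit follows from $h^{-d}\le N^{\theta'd/\alpha}$ and the choice of $\Lambda$.

**Lower Bounding the Risk.** Under $\mathbb P_0$ we always have $\tau\ge1$ and $f_\tau=f_0$. By (9), the event

$$
\mathcal E=\{\hat a\in U_0,\ \zeta_{Q(x)}(x)=1\}
$$

has $\mathbb P_0$-probability at least $5/8$. Hence $\mathbb P_1(\mathcal E)\ge1/2$.

Now draw the $\tau_Q$ i.i.d. from $G_{\rm even}$ without conditioning. The event $\tau_{Q(x)}=0$ has probability $2^{1-\Lambda}$, so

$$
\mathbb Ef_\tau(x,\hat a)\le\epsilon-\Delta\,2^{1-\Lambda}\,\mathbb P_1(\mathcal E)\le\epsilon-2^{-\Lambda}\Delta\le-\epsilon.
$$

Some fixed $\tau$ therefore has $\mathbb EV(\hat\pi)\le-\epsilon$. ∎

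### B.2 Proof of Proposition 3

We use Assouad's method. Let $\mu$ be uniform, so that $C^\pi\le K$ for every policy. Partition the contexts into cubes of side $h=1/\lceil n^{1/(2\beta+D)}\rceil$. For signs $\xi_Q$ and $A=ch^\beta$, set

$$
f_\xi(x,1,u)=A\chi(u/h)\sum_Q\xi_Q\zeta_Q(x),
$$

with zero reward on the other arms. For small $c$, (H3) gives $\|f_\xi\|_\beta\le1/2$. Flipping one sign changes the law of the log by KL divergence at most $8nA^2h^D\le8c^2$, hence by total variation at most $1/2$.

Let $g=\int\zeta_Q\ge3h^d/4$. The cube $Q$ contributes $A\xi_QG_Q$ to $V(\hat\pi)$, where $G_Q\in[0,g]$ depends only on $\hat\pi$. Its contribution to the loss against the optimal policy is $A(g-G_Q)$ if $\xi_Q=1$, and $AG_Q$ otherwise. Averaged over uniform signs, this is at least $Ag/4$. Summing over cubes gives $R_n(\beta,K)\ge3A/16$. ∎

### B.3 Proof of Theorem 6

Fix $\|f\|_\beta\le1$ and a comparator with $C^\pi\le C$. Choose $\gamma\in\mathcal G$ with $\gamma\le\beta<\gamma+1/\lambda$. By (H1), both $\|f\|_\gamma$ and $\|f\|_\alpha$ are at most $D$.

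When the new context has law $P$, the list $(x'_l)$ is i.i.d. from $P$ and independent of $J,S_1,S_2$. Hence

$$
\mathbb EV(\hat\pi)=\mathbb E\int f\,d\sigma_{\hat\gamma}.
$$

Let $\mathcal E$ be the event that (2) holds for all $L_\gamma(\delta_{(x'_l,a)};S_1)$ with $l\le m$ and $a\in\mathcal A_n$, and for all $L_\alpha(\sigma_{\gamma'};S_2)$ with $\gamma'\in\mathcal G$. No proposal uses the rewards in $S_2$, so Lemma 5 applies to each of these bounds. There are polynomially many of them, so $\mathbb P(\mathcal E^c)\lesssim1/n$.

On $\mathcal E$, every $\sigma\in\Sigma$ satisfies

$$
\begin{aligned}
\int f\,d\sigma_{\hat\gamma}
&\ge L_\alpha(\sigma_{\hat\gamma};S_2)\ \ge\ L_\alpha(\sigma_\gamma;S_2)\\
&\ge\int f\,d\sigma_\gamma-2\Gamma_\alpha(\sigma_\gamma;S_2)\\
&\ge\int\underline f_\gamma\,d\sigma_\gamma-2\Gamma_\alpha(\sigma_\gamma;S_2)\\
&\ge\int\underline f_\gamma\,d\sigma-2\Gamma_\alpha(\sigma;S_2)\\
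&\ge\int\big(f(z)-2\Gamma_\gamma(\delta_z;S_1)\big)\,\sigma(dz)-2\Gamma_\alpha(\sigma;S_2).
\end{aligned}\tag{10}
$$

Set $\epsilon=N^{-\theta_{\rm cert}(\beta)}$ and $t=\epsilon^{1/b(\beta)}$, so that $Nt^k=\epsilon^{-s}\ge1$. For the analysis only, draw $a'_l\sim\pi(\cdot\mid x'_l)$. Take $\sigma^\circ$ from Lemma 10(b), applied to $S_2$, and round its actions to $\mathcal A_n$ to obtain $\sigma\in\Sigma$. By (H1), rounding changes its width by $\lesssim1/n$. Since $t^\alpha=\epsilon$ when $\alpha>1$,

$$
\mathbb E\,\Gamma_\alpha(\sigma;S_2)\lesssim\lambda^2\epsilon.
$$

The triangle inequality gives $|\Gamma_\gamma(\delta_z;S_1)-\Gamma_\gamma(\delta_{z'};S_1)|\le\|\delta_z-\delta_{z'}\|_{*\gamma}$. By (H1), the last integrand in (10) is therefore $(\gamma\wedge1)$-Hölder on each arm, with a bounded constant. Replacing $\sigma$ by $\frac1m\sum_l\delta_{z'_l}$ in that integral costs

$$
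\lesssim t^{\gamma\wedge1}\mathbf 1\{\alpha\le1\}+1/n\ \lesssim\ \epsilon.
$$

Here we used $b(\beta)=\beta\wedge1$ for $\alpha\le1$, and $t^{-1/\lambda}\le e^{1/(2\alpha)}$.

On $\mathcal E^c$ the loss is at most 2. Taking expectations and applying Lemma 10(a) gives

$$
V(\pi)-\mathbb EV(\hat\pi)\lesssim\lambda N^{-\theta_{\rm fit}(\gamma)}+\lambda^2N^{-\theta_{\rm cert}(\beta)}.
$$

Finally, $\theta_{\rm fit}$ is 1-Lipschitz, so $N^{-\theta_{\rm fit}(\gamma)}\le eN^{-\theta_{\rm fit}(\beta)}$. ∎

### B.4 Proof of Theorem 7

Condition on $S_1$ and fix a pair $(\gamma,C)$ that was not discarded. The constraint in step 1 gives $|\omega|\lesssim Ct^{-k}$ almost surely. A change of variables gives $\mathbb E|\omega|\lesssim1$ and

$$
\mathbb E[\omega(z)y]=\mathbb E_x\sum_{j,u}\pi_{\gamma,C}(j,u\mid x)\int\kappa_\alpha(u,v)f(x,j,(1-t)u+tv)\,dv.
$$

If $\alpha\le1$, this equals $V(\tilde\pi_{\gamma,C})$. If $\alpha>1$, it differs from that value by $\lesssim t^\alpha=t^{b(\gamma)}$, by (3).

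We have $\mathbb E\omega^2\lesssim Ct^{-k}$ and $Ct^{-k}/n=t^{2b(\gamma)}\le1$. By Bernstein's inequality, the sampling error is $\lesssim\lambda^2t^{b(\gamma)}$ with probability at least $1-2e^{-\lambda^2}$. Choose $c_0$ to cover both errors. By a union bound, with probability $1-O(1/n)$ every retained pair satisfies

$$
V(\hat\pi)\ge V(\tilde\pi_{\gamma,C})-2c_0\lambda^2t^{b(\gamma)}.\tag{11}
$$

Choose $\gamma$ as in Appendix B.3, and round the comparator's coverage bound $C$ up to the grid. This changes it by at most a factor of two. The comparator, with doses rounded to $\mathcal A_n$, is feasible in step 1 at every context.

For a fresh context $x$, (2) holds for all $L_\gamma(\delta_{(x,a)};S_1)$, $a\in\mathcal A_n$, with probability $1-O(1/n)$. Optimality in step 1 and Lemma 10(a) therefore give

$$
V(\pi)-\mathbb EV(\pi_{\gamma,C})\lesssim\lambda N^{-\theta_{\rm fit}(\gamma)}.
$$

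If $\alpha\le1$, step 2 costs a further $\lesssim t^{\gamma\wedge1}=t^{b(\gamma)}$. Combine these bounds with (11), noting that $t^{b(\gamma)}=N^{-\theta_{\rm cert}(\gamma)}$ for $s=2$. Both exponents are 1-Lipschitz, so replacing $\gamma$ by $\beta$ costs at most a factor $e$. ∎

### B.5 Proof of Corollary 9

The Matérn-$\nu$ RKHS on $\mathbb R^k$ is norm equivalent to the Sobolev space $H^{\nu+k/2}(\mathbb R^k)$, and restriction to a subset does not increase the RKHS norm (Wendland, 2004, Chapter 10). Affine functions on the cube have smooth compactly supported extensions, so they have finite norm for every $\nu$. Scaling the Fourier transform shows that $\chi(\cdot/t)$ has norm $O(t^{-\nu})$ for $t\le1$.

Repeat the case $s=2$ of Appendix B.1 with $b=\nu$ and

$$
f_0(1,u)=\epsilon-c\sum_iu_i.
$$

Choose the constant $c>0$ so that, for large $N$, $f_0$ has norm at most $1/2$ in both spaces and $|f_0|\le1/4$. Since $t=r^{1/\nu}\ge r\gg\epsilon$, we still have $f_0\le\epsilon\mathbf 1_{U_0}$. The perturbation $\Delta\chi(u/t)$ has Matérn-$\nu$ norm $O(\Delta/r)\to0$, so $f_1\in\mathcal F_\nu$.

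The conclusion of Theorem 2 therefore holds with $\mathcal F_{\nu'}$ as the smooth class and $\mathcal F_\nu$ as the rough class, for every $\theta>\nu/(2\nu+k)$. Choosing $N=n^\tau$ as in Corollary 4 completes the proof. ∎
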